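\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\Rdet}{R^{\mathrm{det}}}
\newcommand{\Rrand}{R^{\mathrm{rand}}}

\title{Tight Competitive Ratios for $\ell_p$ Latency, $p>1$, in\\
Fully Online KV-Cache Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Ambrosio showed that the deterministic competitive ratio for the total
latency of $n$ nonpreemptive LLM requests, with known sizes and adversarial
arrivals, is $\Theta(n)$ at the worst KV-cache capacity $M$.  His upper bound
keeps every individual latency below the optimal $\ell_1$ norm of latency.
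We show that, up to a factor six, the optimal $\ell_2$ norm can take its
place.  We then determine the ratio for the $\ell_p$ norm of latency, up to
constants depending on $p$, for every $p>1$, every $n$, and every $M\geq84$.
For $2\leq p\leq\infty$, which includes maximum latency, it is
$\Theta(\sqrt n)$ with or without randomization.  For $1<p<2$, the randomized
ratio against an oblivious adversary has order
\[
  \min\Bigl\{\sqrt n\,M^{1-p/2},\ n^{1-\frac1{p(3-p)}}\Bigr\},
\]
and the deterministic ratio has the additional term $\min\{M,n^{1/p}\}$.
At the worst memory, the randomized exponent is therefore not monotone in $p$:
it peaks at $5/9$ when $p=3/2$.  The schedulers for $1<p<2$ are tuned to $n$
and $p$, and running time is unrestricted throughout.
\end{abstract}

\section{Introduction}

A GPU serving a large language model advances all admitted requests by one
token per round.  Every generated token enlarges the KV cache of its request,
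and all caches share one memory.  Whether two requests can run together thus
depends on their sizes and also on the distance between their start times.

Jaillet et al.~\cite{Jaillet} posed the resulting online problem for total
latency and proved a deterministic $\Omega(\sqrt n)$ lower bound.
D'Ambrosio~\cite{DAmbrosio} showed that the ratio at the worst memory is
$\Theta(n)$, and that running one request at a time attains this order.  The
analysis of his serial policy gives a guarantee to each request separately:
its latency is at most the $\ell_1$ norm of the optimal latency vector.  His
hard instance, however, never forces a request to wait longer than the longest
output.  It works by imposing that delay on many requests.  This suggests a
question.  How long can an online scheduler be forced to delay its requests,
and can a smaller norm replace $\ell_1$ in the serial guarantee?

We prove that $\ell_2$ can replace it, and that no $\ell_p$ with $p>2$ can.
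The scheduler runs a fixed lag behind the arrivals and cuts the arrival
sequence where a cut is cheapest.  The costs of these cuts add in quadrature.
For the converse, we use cache growth to force some requests to run out of
phase.  A scheduler must then repeatedly guess whether to align or stagger
the two halves of its memory, and each wrong guess loses capacity permanently.
Already at $M=84$, with outputs of at most two tokens, every randomized
scheduler has expected mean latency $\Omega(\sqrt n)$ on some instance in which
a hindsight schedule keeps all latencies at most ten.

These two results settle the order of the $\ell_p$ ratio for $p\geq2$.  For
$p<2$ the adversary can afford to play the guessing game with longer requests
and follow it with a stream of short ones.  The scheduler must either pass its
backlog on to the stream or postpone the backlog until the stream ends.
Balancing the two costs gives the exponent $1-1/(p(3-p))$, and a second
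scheduler shows that this exponent is exact.

\paragraph{Contribution and scope.}
For each fixed $p>1$ we determine the deterministic and randomized ratios, as
functions of both $n$ and $M\geq84$, up to constant factors.  To our knowledge,
these objectives have not previously been analyzed in this model under
adversarial arrivals.  Our schedulers solve offline subproblems exactly, and we
make no claim that they are efficient.  At $p=1$ we recover the linear order
of~\cite{DAmbrosio} but do not determine the fixed-memory or randomized ratio.

\section{Model and competitive ratio}\label{sec:model}

We use the conventions of~\cite{DAmbrosio}.  The memory $M\geq2$ is an integer
known to the scheduler.  An instance $I$ is a finite set of labeled requests
$q=(a_q,s_q,o_q)$, with integer arrival time $a_q\geq0$, prompt length
$s_q\geq1$, and output length $o_q\geq1$, where $s_q+o_q\leq M$.  A schedule
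chooses integer starts $b_q\geq a_q$.  Request $q$ is active in the rounds
$b_q\leq t<C_q=b_q+o_q$, and feasibility means that
\begin{equation}\label{eq:cap}
  \sum_{q\text{ active in round }t}\bigl(s_q+(t-b_q)+1\bigr)\leq M
  \qquad\text{for all }t.
\end{equation}
We call $s_q+o_q$ the \emph{peak} of $q$.  Its latency is $F_q=C_q-a_q$.  For
$1\leq p\leq\infty$, let $\OPT_p(I)$ be the minimum of $\|F\|_p$ over feasible
schedules.  Deleting requests preserves feasibility, so it cannot increase
$\OPT_p$.  Since $F_q\geq o_q\geq1$, an instance with $n$ requests satisfies
\begin{equation}\label{eq:trivial}
  \OPT_p(I)\geq\|o\|_p\geq n^{1/p}.
\end{equation}

A deterministic scheduler produces a feasible schedule for each finite
instance.  It must be \emph{causal}: its starts up to round $t$ depend only on
the requests with $a_q\leq t$.  A randomized scheduler is a distribution over
deterministic ones, and the instance is chosen without seeing the random
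choice.  Define
\[
  \Rrand_p(n,M)=\inf_A\ \sup_{I:\,|I|=n}\frac{\E\|F(I;A)\|_p}{\OPT_p(I)},
  \qquad
  \Rrand_p(n)=\sup_M\Rrand_p(n,M),
\]
where $A$ ranges over randomized schedulers at memory $M$.  Restricting $A$ to
be deterministic defines $\Rdet_p(n,M)$ and $\Rdet_p(n)$.  For $p=1$ the latter
are the ratios of~\cite{DAmbrosio}.  The infimum is taken after $n$ is fixed,
so the scheduler may have $n$ as a parameter.  Our first theorem does not use
this freedom.

\begin{theorem}\label{thm:quad}
At every memory $M$ there is a deterministic scheduler, independent of $n$ and
$p$, such that every nonempty instance satisfies
\[
  \max_{q\in I}F_q\leq6\OPT_2(I).
\]
\end{theorem}

For $1<p<2$, put
\[
  \gamma(p)=1-\frac1{p(3-p)},
  \qquad
  \rho=\min\bigl\{\sqrt n\,M^{1-p/2},\ n^{\gamma(p)}\bigr\}.
\]
A subscript $p$ in asymptotic notation allows constants that depend on $p$.
All other implied constants are absolute.

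\begin{theorem}\label{thm:main}
Let $n\geq1$ and $M\geq84$.
\begin{enumerate}
\item[(a)] If $2\leq p\leq\infty$, then $\Rrand_p(n,M)$ and $\Rdet_p(n,M)$ are
both $\Theta(\sqrt n)$.
\item[(b)] If $1<p<2$, then
\[
  \Rrand_p(n,M)=\Theta_p(\rho),
  \qquad
  \Rdet_p(n,M)=\Theta_p\bigl(\rho+\min\{M,n^{1/p}\}\bigr).
\]
\end{enumerate}
The upper bounds also hold for $M<84$.
\end{theorem}

\begin{corollary}\label{cor:worst}
For $1\leq p\leq\infty$ we have $\Rdet_p(n)=\Theta(n^{\max\{1/p,1/2\}})$, and
the scheduler of Theorem~\ref{thm:quad} attains this order for all $n$ and $p$
simultaneously.  For $1<p<2$ we have $\Rrand_p(n)=\Theta_p(n^{\gamma(p)})$.
\end{corollary}

\section{The uniform quadrature upper bound}\label{sec:quad}

Write $I[a,c)$ for the set of requests with $a\leq a_q<c$.  For a set $J$ of
requests, let $\mu(J)$ be the least number of rounds in which $J$ can be served
on an empty GPU when all its members are available.  A shortest schedule has no
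idle round, because such a round could be deleted.  Throughout, ties are broken
by a fixed rule.

The scheduler maintains a \emph{cut} $c_i$ and a \emph{lag} $D_i$, starting
from $c_0=0$ and $D_0=1$.  Stage $i$ begins in round $c_i+D_i$.  Its candidate
cuts and their excesses are
\[
  K_i=\mathbb Z\cap(c_i+D_i/2,\ c_i+D_i],
  \qquad
  e_i(c)=\max\bigl\{0,\ \mu(I[c_i,c))-(c-c_i)\bigr\}.
\]
Choose $c_{i+1}\in K_i$ with the least excess, call that excess $e_i$, and set
$D_{i+1}=D_i+e_i$.  Then run a shortest schedule of $I[c_i,c_{i+1})$.

The stage examines only requests that have already arrived.  It finishes by
time $c_{i+1}+D_{i+1}$, when the next stage begins.  The cuts increase
strictly, so every request is served.  The scheduler is thus causal and
feasible.

\begin{lemma}[Bounded lag]\label{lem:lag}
For a nonempty instance, $D_i\leq3\OPT_2(I)$ for all $i$.
\end{lemma}

\begin{proof}
Let $Q=\OPT_2(I)\geq1$, attained with completion times $C^*$ and latencies
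$F^*$.  For an integer $c$, define
\[
  g(c)=\max\bigl(\{0\}\cup\{C_q^*-c:\ a_q<c\}\bigr).
\]
The optimal schedule serves $I[c_i,c)$ between times $c_i$ and $c+g(c)$.  Hence
$e_i\leq e_i(c)\leq g(c)\leq Q$ for every $c\in K_i$.  Moreover,
\[
  \sum_cg(c)\leq\sum_q\ \sum_{a_q<c<C_q^*}(C_q^*-c)
  \leq\frac12\sum_q(F_q^*)^2=\frac{Q^2}2.
\]
The sets $K_i$ are disjoint, since every member of $K_{i+1}$ exceeds
$c_{i+1}+D_{i+1}/2>c_i+D_i$.  Also $|K_i|\geq D_i/2$.  Therefore
\[
  \sum_ie_iD_i\leq2\sum_i\sum_{c\in K_i}g(c)\leq Q^2.
\]
A stage with $D_i<Q$ ends with lag less than $2Q$.  By the last display, all
stages with $D_i\geq Q$ together add at most $Q$ to the lag.
\end{proof}

A request served in stage $i$ has latency at most
$c_{i+1}+D_{i+1}-c_i\leq D_i+D_{i+1}$.  This proves Theorem~\ref{thm:quad}.

Now let $F^*$ be optimal for $\ell_p$.  We have $\|F^*\|_2\leq\|F^*\|_p$ when
$p\leq2$, and $\|F^*\|_2\leq n^{1/2-1/p}\|F^*\|_p$ when $p\geq2$.  Since the
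scheduler has $\|F\|_p\leq6n^{1/p}\|F^*\|_2$, it gives
\begin{equation}\label{eq:upper1}
  \Rdet_p(n,M)\leq6\,n^{\max\{1/p,1/2\}}
  \qquad\text{for all }n,\ M,\text{ and }1\leq p\leq\infty.
\end{equation}

\section{The deferral upper bound}\label{sec:defer}

Fix $1<p<2$, the memory $M$, and an instance with $n$ requests.  Abbreviate
$\OPT=\OPT_p(I)$.  The previous scheduler makes all later requests pay for each
cut.  We now remove a few requests at each cut and serve the longer ones among
them when the GPU would otherwise be idle.  Set
\[
  \kappa=\min\Bigl\{M,\ n^{\frac{p-1}{p(3-p)}}\Bigr\},
  \qquad r=\lceil\rho\rceil,
  \qquad \lambda=\frac1{1-2^{1-p}}.
\]
The identities $(p-1)(2-p)=p(3-p)-2$ and $(p-1)^2-(p+1)=-p(3-p)$ give
\begin{equation}\label{eq:param}
  \rho^2=n\kappa^{2-p}\geq n,
  \qquad\text{and}\qquad
  \rho^{p+1}\kappa^{p-1}=n^p\quad\text{if }\kappa<M.
\end{equation}

The \emph{level} $u(t)$ is the least $u\in\{1,2,4,\ldots\}$ with
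$\OPT_p(I[0,t+1))\leq n^{1/p}u$.  It is known in round $t$ and never decreases.
By minimality and \eqref{eq:trivial}, its final value $U$ satisfies
\begin{equation}\label{eq:U}
  n^{1/p}U\leq2\OPT.
\end{equation}

\paragraph{Batches.}
Start from $c_0=0$.  Given $c_i$, let $d_i$ be the first round $t$ with
$t\geq c_i+2ru(t)$, and put $u_i=u(d_i)$.  Because
$d_i-1<c_i+2ru(d_i-1)\leq c_i+2ru_i$, we have $d_i=c_i+2ru_i$.  In round $d_i$,
choose a cut $c_{i+1}\in K_i=\mathbb Z\cap(c_i+ru_i,d_i]$ and a \emph{deferred}
set $X_i\subseteq I[c_i,c_{i+1})$ to
\begin{equation}\label{eq:choice}
  \text{minimize}\quad\sum_{q\in X_i}o_q^{p-1}
  \qquad\text{subject to}\quad
  \mu\bigl(I[c_i,c_{i+1})\setminus X_i\bigr)\leq c_{i+1}-c_i.
\end{equation}
The set $I[c_i,c_{i+1})\setminus X_i$ is \emph{batch} $i$.  Every $t\leq d_i$
satisfies $t\leq c_i+2ru(t)<c_{i+1}+2ru(t)$, so $d_{i+1}>d_i$ and
$u_{i+1}\geq u_i$.  It follows that $c_{i+1}+ru_{i+1}>d_i$, and the sets $K_i$
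are again disjoint.  Write $X=\bigcup_iX_i$.

\begin{lemma}[Deferred weight]\label{lem:weight}
We have $\sum_{q\in X}o_q^{p-1}\leq\lambda nU^{p-1}/\rho$.
\end{lemma}

\begin{proof}
Fix a level $u$.  The requests with $u(a_q)\leq u$ have a feasible schedule
with $\sum_q(F_q^*)^p\leq nu^p$.  Let $Z_c$ be the set of these requests that
satisfy $a_q<c<C_q^*$.  If $u_i=u$ and $c\in K_i$, this schedule serves
$I[c_i,c)\setminus Z_c$ between times $c_i$ and $c$.  So the cut $c$ and the
set $Z_c\cap I[c_i,c)$ are feasible in \eqref{eq:choice}.  Each $K_i$ with
$u_i=u$ has $ru$ members, and $q$ belongs to at most $F_q^*$ sets $Z_c$.
Averaging over each $K_i$ gives
\[
  \sum_{i:\,u_i=u}\ \sum_{q\in X_i}o_q^{p-1}
  \leq\frac1{ru}\sum_c\sum_{q\in Z_c}o_q^{p-1}
  \leq\frac1{ru}\sum_q(F_q^*)^p
  \leq\frac{nu^{p-1}}\rho.
\]
Sum this geometric series over $u=1,2,4,\ldots,U$.
\end{proof}

Let $B$ be the total output length of the deferred requests with
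$o_q\leq\kappa U$.  The lemma and \eqref{eq:param} imply
\begin{equation}\label{eq:B}
  B\leq(\kappa U)^{2-p}\sum_{q\in X}o_q^{p-1}\leq\lambda\rho U.
\end{equation}

\paragraph{Execution.}
The scheduler keeps a \emph{pool} of deferred requests and a first-in,
first-out \emph{queue} of items.  An item is a set of requests with a shortest
schedule, and it stays in the queue until that schedule ends.  For each request
$q$ and each round there is an independent coin with heads probability $\pi_q$.
The randomized version uses $\pi_q=1/(ro_q)$, and the deterministic version
uses $\pi_q=1$.  Round $t$ proceeds as follows.
\begin{enumerate}
\item If $t=d_i$, append batch $i$ to the queue unless it is empty, and add
$X_i$ to the pool.
\item Move each pooled request with $o_q\leq\kappa u(t)$ to the queue as an
item of its own.
\item If the queue is empty and some pooled request has heads in round $t$,
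move one such request to the queue.
\item Run one round of the first item, if there is one.
\end{enumerate}
Only one item runs at a time, so this causal rule is feasible.  The batches,
the sets $X_i$, and the times $d_i$ do not depend on the coins.

Let $W(t)$ be the number of unfinished rounds in the queue after step~3 of
round $t$.  Let $W_0(t)$ be the same quantity for a reference queue that
receives only the batches.  Call round $t$ \emph{slack} if $W_0(t)=0$.  The
slack rounds are determined by the instance.  Finally, let $Y(t)$ be the
largest $o_q$ such that $q$ has heads in at least one of the $o_q$ latest slack
rounds in $[0,t]$.  Put $Y(t)=0$ if there is no such request.

\begin{lemma}[Queue length]\label{lem:queue}
In every round, $W(t)\leq2rU+B+Y(t)$.
\end{lemma}

\begin{proof}
First consider the reference queue.  If $W_0(t)>0$, suppose that its current
busy period began at $d_j$, and let $d_i\leq t$ be the latest batch time.  By
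\eqref{eq:choice} and $c_{i+1}\leq d_i\leq t$,
\[
  W_0(t)\leq(c_{i+1}-c_j)-(t-d_j)\leq d_j-c_j\leq2rU.
\]

The real queue always holds at least as much work as the reference queue.  In
particular, step~3 acts only in slack rounds.  Let $t_0\leq t$ be the latest
round into which the real queue carries no work.  All rounds in $[t_0,t)$ are
busy, and within $[t_0,t]$ step~3 can act only at $t_0$.  Let $y$ be the output
length of the request that it moves then, or zero if it moves none.  Let $H$ be
the total length of the batches appended in $[t_0,t]$, and let $\sigma$ be the
number of slack rounds in $[t_0,t)$.  Step~2 adds at most $B$ over the whole
run, so
\[
  W(t)\leq H+B+y-(t-t_0),
  \qquad
  W_0(t)=H-(t-t_0)+\sigma.
\]
Thus $W(t)\leq W_0(t)+B+y-\sigma$.  If $y\leq\sigma$ we are done.  Otherwise
$t_0$ is one of the $y$ latest slack rounds in $[0,t]$, and so $Y(t)\geq y$.
\end{proof}

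Consider the rounds in which $q$ is in the pool during step~4.  Let $P_q$ count
those in which the GPU is busy, and let $N_q$ count those in which it is idle.

\begin{lemma}[Time in the pool]\label{lem:pool}
In both versions, $\|P\|_p\leq2\lambda\rho\OPT$.  The deterministic version has
$N=0$, and the randomized version has $\E\|N\|_p\leq\sqrt2\,r\OPT$.
\end{lemma}

\begin{proof}
If $\kappa=M$, step~2 always empties the pool and there is nothing to prove.
Assume $\kappa<M$.  If $P_q>0$, let $t$ be the last round that it counts.  Then
$u(t)\leq\min\{U,o_q/\kappa\}$.  Every busy round up to $t$ generates a token
of a request in $I[0,t+1)$.  By H\"older's inequality, these requests have
total output length at most $n^{1-1/p}\OPT_p(I[0,t+1))\leq nu(t)$.  Hence
$P_q\leq n\min\{U,o_q/\kappa\}$.  Lemma~\ref{lem:weight} and \eqref{eq:param}
now give
\[
  \sum_qP_q^p\leq n^pU\sum_{q\in X}(o_q/\kappa)^{p-1}
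  \leq\frac{\lambda n^{p+1}U^p}{\rho\,\kappa^{p-1}}
  =\lambda\rho^pnU^p.
\]
The first claim follows from \eqref{eq:U} and $\lambda\geq1$.

The deterministic version never idles while the pool is nonempty.  For the
randomized version, call a round an \emph{opportunity} for $q$ if, on reaching
step~3, the queue is empty, $q$ is pooled, and all other pooled requests have
tails.  This event does not involve the coin of $q$ in that round.  Thus $q$
leaves the pool at each opportunity with conditional probability $\pi_q$.
Every round counted by $N_q$ is a failed opportunity, so
$\Pr(N_q\geq j)\leq(1-\pi_q)^j$.  It follows that $\E N_q^2\leq2/\pi_q^2$ and
$\E N_q^p\leq(\sqrt2\,ro_q)^p$.  Sum over $q$ and apply Jensen's inequality and
\eqref{eq:trivial}.
\end{proof}

We can now add up the latency of a request $q\in I[c_i,c_{i+1})$.  If
$q\notin X_i$, set $\tau_q=d_i$.  Otherwise let $\tau_q$ be the first round
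$t\geq d_i$ with $o_q\leq\kappa u(t)$, taking $\tau_q=\infty$ and $Y(\infty)=0$
if there is none.  The time $\tau_q$ does not depend on the coins.

The request first waits $d_i-a_q\leq2rU$ rounds, and then spends $P_q+N_q$
rounds in the pool.  After that, either step~3 starts it immediately, or it
joins the queue in round $\tau_q$ and completes within $W(\tau_q)$ rounds.  By
Lemma~\ref{lem:queue},
\begin{equation}\label{eq:split}
  F_q\leq(4rU+B)+o_q+P_q+N_q+Y(\tau_q).
\end{equation}
By \eqref{eq:trivial}, \eqref{eq:U}, \eqref{eq:B}, and Lemma~\ref{lem:pool},
each term except the last has expected $\ell_p$ norm $O_p(\rho)\OPT$.

\paragraph{Randomized version.}
For a fixed $t$, request $q$ has heads in one of the $o_q$ latest slack rounds
with probability at most $o_q\pi_q=1/r$.  Therefore
$\E Y(t)^p\leq\|o\|_p^p/r$.  Since $r^2\geq n$,
\[
  \E\sum_qY(\tau_q)^p\leq\frac nr\OPT^p\leq r^p\OPT^p.
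\]

\paragraph{Deterministic version.}
Here we use $Y(t)\leq\max_qo_q\leq\min\{M,\OPT\}$.  By \eqref{eq:trivial}, the
last term of \eqref{eq:split} has norm at most
$n^{1/p}\min\{M,\OPT\}\leq\min\{M,n^{1/p}\}\OPT$.

\medskip
Applying the triangle inequality to \eqref{eq:split} proves, for every $M$,
\begin{equation}\label{eq:upper2}
  \Rrand_p(n,M)=O_p(\rho),
  \qquad
  \Rdet_p(n,M)=O_p\bigl(\rho+\min\{M,n^{1/p}\}\bigr).
\end{equation}

\section{The align-or-stagger lower bound}\label{sec:lower}

Fix integers $G,L\geq1$ and a memory $M\geq84L$.  Put $\nu=\lfloor M/6\rfloor$.
We use five shapes of \emph{long} request, each with output length $2L$.  They
are named by a \emph{width} $w\in\{1,2,3,4,6\}$, which is roughly their size in
sixths of the memory.  Shape $w$ has peak $w\nu$, except that shape $4$ has
peak $M+L-2\nu$.  In each case the peak lies between $w\nu\geq14L$ and $M$, so
the shape is valid.  We write ``a $4$'' for a request of width $4$, and
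similarly for the other widths.

\begin{lemma}[Packing rules]\label{lem:rules}
\leavevmode
\begin{enumerate}
\item[(i)] In a feasible schedule, the long requests active in one round have
total width at most $6$.
\item[(ii)] Long requests of total width at most $6$, none of which is a $4$,
fit together at any stage of their progress.
\item[(iii)] A $4$ and a $2$ fit together if and only if they overlap in at
most $L$ rounds.
\end{enumerate}
\end{lemma}

\begin{proof}
An active request of width $w$ uses at least
$w(\nu-2L+1)>w(M/6-2L)\geq wM/7$ memory, which gives (i).  In (ii) the peaks
sum to at most $6\nu\leq M$.  For (iii), suppose that the overlap lasts
$x\geq1$ rounds.  The joint usage is largest in the last of them, when one
request is at its peak and the other is $2L-x$ below its peak.  It then equals
$M-L+x$.
\end{proof}

\paragraph{The random input.}
Arrivals occur in \emph{steps}, where step $i$ means time $iL$.  Put $h=16G$.
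A \emph{block} consists of $2h$ consecutive steps, numbered from zero within
the block.  There are four kinds.
\begin{itemize}
\item An \emph{uneven} block releases a $4$ at each even step and a $2$ at each
odd step.
\item A \emph{reversed} block releases a $2$ at each even step and a $4$ at
each odd step.
\item A \emph{half} block releases two halves at its $j$th even step, for
$j=1,\ldots,h$.  The first half is a $3$.  The second half is also a $3$,
unless $j$ is divisible by four, in which case it is a $2$ together with a $1$.
\item A \emph{solo} block releases a $6$ at each even step.
\end{itemize}
The input consists of $G$ consecutive \emph{cycles}, starting at step zero.
Each is chosen by an independent fair coin:
\begin{center}
\begin{tabular}{ll}
heads: & uneven, half, reversed, one step without arrivals, solo;\\
tails: & uneven, half, a link of two steps, solo.
\end{tabular}
\end{center}
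The link releases two $2$s at its first step.  A cycle contains at most $8h$
requests, so there are at most $128G^2$ long requests in all.  Let $T$ be the
total number of steps.

\begin{lemma}[Hindsight schedule]\label{lem:hindsight}
For every outcome of the coins, some feasible schedule finishes by time $TL$
and gives every long request latency at most $10L$.
\end{lemma}

\begin{proof}
All starts will be at steps.  In a heads cycle, start each second half one step
late and everything else on arrival.  The total widths started at successive
steps are
\[
  (4,2)^h,\quad(3,3)^h,\quad(2,4)^h,\quad0,\quad(6,0)^h,
\]
where an exponent denotes repetition.  In a tails cycle, hold the last $2$ of
the uneven block, and each $2$ of the half block, until the next arrival of a
$2$.  This takes at most eight steps.  Start everything else on arrival.  The
last held request starts with the two $2$s of the link, and the sequence is
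\[
  (4,2)^{h-1},4,0,\quad(6,0)^h,\quad6,0,\quad(6,0)^h.
\]
Each request lasts two steps.  In both sequences consecutive entries sum to at
most $6$, and the last entry is zero.  A $4$ overlaps only with $2$s, one at a
time and for $L$ rounds each.  Lemma~\ref{lem:rules} gives feasibility.
\end{proof}

The hindsight schedule staggers the halves on heads and aligns them on tails.
The occasional $2$s in the half block let it stay one request behind without
delaying any particular request for long.  An online scheduler learns the coin
only after the half block has ended.

Say that a long request performs $w$ units of \emph{work} in each active round,
where $w$ is its width.  Let $V$ be the work of the long requests that has not
been performed before round $TL$.  By causality, requests added at time $TL$ or
later do not affect $V$.

\begin{lemma}[Forced backlog]\label{lem:backlog}
For every deterministic scheduler, $\Pr(V\geq GL/2)\geq1/3$.
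\end{lemma}

\begin{proof}
Fix $\theta\in\{0,\ldots,L-1\}$, and for now count only work in rounds
congruent to $\theta$ modulo $L$.  Call a request \emph{present} at step $i$ if
it is active in round $iL+\theta$.  It is present at exactly two consecutive
steps, neither earlier than its arrival step, and so it has $2w$ units of this
work.  Let $v_i$ be the total width of the requests first present at step $i$,
with $v_{-1}=0$.  Define the waste and the phase by
\[
  z_i=6-v_{i-1}-v_i\geq0,
  \qquad
  \phi_i=\min\{v_i,6-v_i\}.
\]
The function $\min\{v,6-v\}$ is $1$-Lipschitz and takes the same value at
$v_{i-1}$ and $6-v_{i-1}$.  Hence
\begin{equation}\label{eq:phase}
  |\phi_i-\phi_{i-1}|\leq z_i.
\end{equation}
If a $6$ is present at step $i$, then $\phi_i=0$.  If two $3$s are present,
then $\phi_i\in\{0,3\}$.  If a $4$ and a $2$ are present, they were first
present at different steps, since otherwise they would overlap in at least
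$L+1$ rounds.  In this case $\phi_i=2$.

Every block releases $12h$ units of work, which is six per step.  The empty
step releases six units less than this rate, and the link releases four units
less.  Let $Z^*\leq6G$ be the sum of these deficits, and let
$Z=\sum_{0\leq i<T}z_i$.  The work left after step $T-1$ is
\[
  V_\theta=(6T-Z^*)-(6T-Z)=Z-Z^*.
\]

Define the \emph{guess} of a cycle as the phase at the first step of its half
block at which two $3$s are present.  If there is no such step, let the guess
be $0$.  Call it \emph{wrong} if it is $0$ on heads or $3$ on tails.  By
causality, the guess depends only on the coins of earlier cycles.  It is
therefore wrong with probability $1/2$.  Let $J_\theta$ count the wrong
guesses.  We claim that
\begin{equation}\label{eq:wrong}
  V_\theta\geq2J_\theta.
\end{equation}

If $Z\geq h/2=8G$, then $V_\theta\geq2G$ and the claim holds.  Suppose that
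$Z<h/2$, and consider a block beginning at step $t$.  At most $6t$ units of
work arrived before it, and at least $6t-Z$ were performed before it.  So
earlier requests are present at no more than $Z$ of its steps.  At most $Z$ of
its steps have positive waste.  This leaves more than $h$ \emph{clean} steps,
at which the present requests all belong to the block and have total width $6$.

In an uneven or reversed block, three $2$s can fill at most $2h/3$ clean steps.
Some clean step therefore holds a $4$ and a $2$, and has phase $2$.  A half
block has $h/2$ requests of width $1$ or $2$, which touch at most $h$ steps.
Some clean step therefore holds two $3$s, and the guess $g$ is a phase actually
attained in the block.  In a solo block, a clean step has phase $0$.

Thus, starting from the zero phase in the preceding solo block or from
$\phi_{-1}=0$, each cycle visits the following phases in order.
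\begin{center}
\begin{tabular}{llcc}
coin & phases & distance if $g=3$ & distance if $g=0$\\ \hline
heads & $0,2,g,2,0$ & $6$ & $8$\\
tails & $0,2,g,0$ & $6$ & $4$
\end{tabular}
\end{center}
The distance traveled equals the deficit of the cycle when the guess is right,
and exceeds it by two when the guess is wrong.  Summing \eqref{eq:phase} gives
$Z\geq Z^*+2J_\theta$, which proves \eqref{eq:wrong}.

Finally, $V=\sum_\theta V_\theta\geq2\sum_\theta J_\theta$.  The last quantity
lies in $[0,2GL]$ and has mean $GL$.  It is therefore at least $GL/2$ with
probability at least $1/3$.
\end{proof}

It remains to turn backlog into latency.  Assume $n\geq256G^2$.  We complete
the input to exactly $n$ requests by adding $m\geq n/2$ \emph{short} requests,
each with prompt length $M-1$ and output length one.  They arrive in $m$
consecutive rounds, beginning no earlier than $TL$.  A short request fills the
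memory, so it must run alone.  The schedule of Lemma~\ref{lem:hindsight} can
serve each of them on arrival.

\paragraph{Randomized schedulers.}
Let the short requests begin at time $TL$.  Fix a deterministic scheduler and
an outcome with $V\geq GL/2$.  Consider the $\lfloor m/2\rfloor$ rounds
starting at $TL$.

Suppose that a long request is active in at least $GL/24$ of these rounds.
Then at least $GL/24$ short requests are waiting in each of the next
$\lceil m/2\rceil\geq n/4$ rounds.  Hence $\|F\|_1\geq GLn/96$ and
$\|F\|_p\geq GLn^{1/p}/96$.

Otherwise, less than $GL/4$ work is performed in these rounds, and more than
$GL/4$ remains.  A long request has at most $12L$ work.  So more than $G/48$
long requests are still unfinished, and each has latency at least $n/4$.  In
this case $\|F\|_p\geq G^{1/p}n/192$.

By Lemma~\ref{lem:backlog}, every deterministic scheduler therefore satisfies
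\begin{equation}\label{eq:cost}
  \E\|F\|_p\geq\frac{n^{1/p}}{576}\min\bigl\{GL,\ G^{1/p}n^{1-1/p}\bigr\}
\end{equation}
on the random input.  The input distribution does not depend on the scheduler.
By averaging, every randomized scheduler satisfies \eqref{eq:cost} on some
fixed input in its support.

We now choose the parameters for a given $M\geq84$.  All ratios are at least
one, so we may assume $n\geq256$.  First take $L=1$ and
$G=\lfloor\sqrt n/16\rfloor$.  The minimum in \eqref{eq:cost} is then $G$, and
all hindsight latencies are at most ten.  Thus
\begin{equation}\label{eq:lower1}
  \Rrand_p(n,M)=\Omega(\sqrt n)\qquad(1\leq p\leq\infty).
\end{equation}
On these inputs $\OPT_p\leq10n^{1/p}$, while the scheduler can be forced to
have maximum latency $\Omega(\sqrt n)$.  So $\OPT_2$ in Theorem~\ref{thm:quad}
cannot be replaced by a constant multiple of $\OPT_p$ for any $p>2$.

For $1<p<2$, take $\kappa$ from Section~\ref{sec:defer} and set
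\[
  L=\max\{1,\lfloor\kappa/256\rfloor\},
  \qquad
  G=\bigl\lfloor\sqrt{n/L^p}/16\bigr\rfloor.
\]
Then $84L\leq M$ and $\kappa/512\leq L\leq\kappa$.  Since
$\kappa^p\leq n^{(p-1)/(3-p)}\leq n$, we have $L^p\leq n/256$.  Hence $G\geq1$
and
\[
  G\geq\sqrt{n/L^p}/32\geq n^{(2-p)/(3-p)}/32.
\]
It follows that $GL\geq\sqrt{nL^{2-p}}/32=\Omega(\rho)$ and
$G^{1/p}n^{1-1/p}\geq n^{\gamma(p)}/32\geq\rho/32$.  Also $256G^2L^p\leq n$, so
Lemma~\ref{lem:hindsight} gives
\[
  \OPT_p^p\leq128G^2(10L)^p+n\leq10^pn.
\]
Together with \eqref{eq:cost}, this proves
\begin{equation}\label{eq:lower2}
  \Rrand_p(n,M)=\Omega(\rho)\qquad(1<p<2).
\end{equation}

\paragraph{Deterministic schedulers.}
Here we combine the backlog with the commitment argument of~\cite{DAmbrosio}.
Take $G=25$ and $L=\lfloor\min\{M/84,n^{1/p}\}\rfloor\geq1$.  We may again
assume $n\geq256G^2$.  Given a deterministic scheduler, fix an outcome with
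$V\geq GL/2>12L$.  The unfinished requests that started before $TL$ have total
width at most $6$, so their remaining work is at most $12L$.  Hence, on the
input without short requests, some long request starts at a time $b\geq TL$.

Release the short requests at times $b+1,\ldots,b+m$.  By causality the long
request still starts at $b$.  The $j$th short request to finish then completes
no earlier than $b+2L+j$.  Thus $\|F\|_1\geq2Lm\geq Ln$, and
$\|F\|_p\geq Ln^{1/p}$.  The hindsight schedule has norm at most
$128G^2\cdot10L+n^{1/p}=O(n^{1/p})$.  Therefore, for $M\geq84$,
\begin{equation}\label{eq:lower3}
  \Rdet_p(n,M)=\Omega\bigl(\min\{M,n^{1/p}\}\bigr)\qquad(1\leq p\leq\infty).
\end{equation}

Since $\Rrand_p\leq\Rdet_p$, part (a) of Theorem~\ref{thm:main} follows from
\eqref{eq:upper1} and \eqref{eq:lower1}.  Part (b) follows from
\eqref{eq:upper2}, \eqref{eq:lower2}, and \eqref{eq:lower3}.  Taking suprema
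over $M$ in these five bounds gives Corollary~\ref{cor:worst}.

\section{Related work and scope}\label{sec:related}

The nearest results are the total-latency bounds of Jaillet et
al.~\cite{Jaillet} and D'Ambrosio~\cite{DAmbrosio}.  Both lower bounds release
one-token requests after a long request has been committed, and making those
requests wide is the idea of~\cite{DAmbrosio}.  We use it in
\eqref{eq:lower3}.  Bao~\cite{Bao} treats percentile latency as well as mean
latency, under simultaneous or Poisson arrivals.  Feng et al.~\cite{Feng} allow
arbitrary arrivals, but permit restarts and minimize total completion time.

For maximum flow time, first-in, first-out service is optimal on one machine
and constant-competitive on identical machines~\cite{Bender}.  Unrelated
machines have a lower bound linear in the number of machines~\cite{Anand}.
The closest analogue of Section~\ref{sec:lower} is due to M\"acker et
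al.~\cite{Maecker}.  For a non-clairvoyant machine with setup times, they prove
a $\Theta(\sqrt n)$ ratio among greedy-like algorithms.  Their lower bound
forces one extra setup in each of $\sqrt n$ phases of length $\sqrt n$, and our
cycles follow the same accounting.  With known job sizes, however, the setup
problem has a constant ratio~\cite{Divakaran}.  Here the switching cost comes
from the memory constraint, and the lower bound holds for all randomized
schedulers with known sizes.  Bansal and Pruhs~\cite{BansalPruhs} give
polynomial lower bounds for $\ell_p$ flow time, $1<p<\infty$, on a preemptive
machine.  Converting a backlog into cost by a final stream of short jobs is a
standard device that appears in their work.

Running offline schedules on successive batches goes back to Shmoys, Wein, and
Williamson~\cite{SWW}.  Hall et al.~\cite{Hall} select a heaviest subset that
fits into each interval, as we do in \eqref{eq:choice}.  Geng et
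al.~\cite{Geng} obtain a randomized $O(\sqrt n)$ ratio for total flow time on
one nonpreemptive machine, with $n$ known, by making large jobs wait for a
random amount of idle time.  Step~3 of our deferral scheduler adapts that idea.

Several cases are not covered.  The constant $\lambda$ diverges as $p$ tends to
one, so \eqref{eq:upper2} gives no tight bound at $p=1$.  We have not
determined whether the bounds for $1<p<2$ can be attained without the parameter
$n$.  The hard requests each occupy a constant fraction of the memory, and
smaller requests may behave differently.  No attempt was made to minimize the
threshold $84$ or the factor six.

\paragraph{Data and code availability.}
The results use no data or computation.  All proofs are given above, and they
have not been machine-checked.

\end{document}
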